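# Sharp Integrality Gaps for the Tensor Trace Relaxation of Uniform Hypergraph Partitioning

Claude

*Autonomous unpublished manuscript*

## Abstract

Many higher-order clustering methods can be viewed as attempts to maximize the normalized associativity of a uniform hypergraph. This objective is the trace of a transformed affinity tensor, and it is relaxed by replacing cluster assignment matrices with orthonormal matrices. In this paper, we ask how much the relaxation can overestimate the objective. For $m$-uniform hypergraphs with $n$ vertices and $k$ clusters, we prove that the worst-case ratio is $\Theta(n^{m/4})$ for even $m$, and $\Theta\big(n^{(m-1)/4}k^{1/4}\sqrt{\log(en/k)}\big)$ for odd $m\ge5$. We also give a polynomial-time rounding algorithm that attains these bounds. Order three obeys a different law. Up to logarithmic factors, its ratio is $\sqrt n\,k^{1/2-\Theta(1/\ell)}$, where $\ell=\log(2\log n/\log k)$. For every order, the largest ratio over $k$ is $\Theta(n^{m/4})$, and a non-negativity constraint removes exactly the dependence on $k$.

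## 1. Introduction

Spectral clustering replaces a search over partitions by a search over matrices with orthonormal columns. Ghoshdastidar & Dukkipati (2015) extended this principle to $m$-way affinities. They defined the normalized associativity of a partition, expressed it as a tensor trace, and relaxed the assignment matrix to an orthonormal one. They then identified non-negative tensor factorization, clique averaging and tensor matching as variants of the resulting problem, and proved consistency of a spectral variant under a planted model.

Their analysis compares the output of an algorithm with a planted partition. It does not compare the relaxed problem with the problem that it relaxes. Hence, it leaves open whether a large tensor trace implies that a good partition exists, and whether such a partition can be recovered from the relaxed solution. To our knowledge, these questions have not been studied.

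Our first contribution is the order of the integrality gap, up to constants, for all $k\le n/2$ and every $m\neq3$. The answer depends on the parity of $m$. The number of clusters is irrelevant for even orders, while it enters through a fourth root for odd orders. For $m=3$, the exponent of $k$ is not constant. It equals $1/4$ when $k$ is proportional to $n$, and approaches $1/2$ as $\log k/\log n\to0$. We determine the rate of this approach up to a constant.

Our second contribution is a rounding algorithm. It maintains a price for each vertex, and uses the relaxed solution to search for a cluster that is worth more than its price. When the search fails, the prices certify an upper bound on the trace of that solution.

## 2. Relaxing the Partitioning Objective

Throughout, $m\ge2$ is fixed, $n\ge4m$ and $1\le k\le n/2$. We put
$$r=\lfloor m/2\rfloor,\qquad L=\log(en/k).$$
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $m$.

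### 2.1. Associativity and Tensor Trace

A hypergraph on an $n$-element set $\mathcal V$ assigns a weight $w_e\ge0$, not all zero, to each $m$-element subset $e$. Its affinity tensor $\mathbf W$ equals $w_e/m!$ at each ordering of $e$, and is zero elsewhere. For a family $\mathcal F$ of edges, $w(\mathcal F)$ denotes its total weight. The following objective is due to Ghoshdastidar & Dukkipati (2015).

**Definition 1** (Normalized associativity). *For $S\subseteq\mathcal V$, let*
$$\mathrm{Assoc}(S)=\sum_{e\subseteq S}w_e,\qquad f(S)=\frac{\mathrm{Assoc}(S)}{|S|^{m/2}},\qquad f(\emptyset)=0.$$
*The normalized associativity, or value, of disjoint sets $\mathcal V_1,\dots,\mathcal V_k$ is $\sum_jf(\mathcal V_j)$. Its maximum over non-empty sets is denoted by $\mathrm{OPT}$.*

It is convenient to allow empty sets, in which case we speak of a *packing*. A packing of value $\Phi>0$ can be converted into $k$ non-empty sets of value $\gtrsim\Phi$. For $k=1$ there is nothing to do. For $k\ge2$, empty the least valuable set, and withdraw $k$ uniformly random vertices of $\mathcal V$. Each edge survives with probability at least $4^{-m}$, and no denominator grows. So some choice, which can be found by conditional expectations, retains value $4^{-m}\Phi/2$. Now put one withdrawn vertex in each empty set, and all unused vertices in the set emptied first. These sets cover $\mathcal V$, so for $k\ge2$ our bounds also hold if the clusters are required to cover $\mathcal V$.

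For $Z\in\mathbb R^{n\times k}$, write
$$\mathrm{Tr}(Z)=\mathrm{Trace}(\mathbf W\times_1Z^T\cdots\times_mZ^T)=\sum_ew_eT_e,\qquad T_e=\sum_{j=1}^k\prod_{v\in e}Z_{vj}.\tag{1}$$
If the columns of $Z$ are the normalized indicators of the clusters, then (1) is their normalized associativity.

### 2.2. The Integrality Gap

**Definition 2** (Integrality gap). *Let $\mathrm{REL}=\max\{\mathrm{Tr}(Z):Z^TZ=I\}$. The gap $\Gamma_m(n,k)$ is the supremum of $\mathrm{REL}/\mathrm{OPT}$ over all hypergraphs. The gap $\Gamma^+_m(n,k)$ is defined in the same way, with $Z$ also required to be entrywise non-negative.*

**Theorem 3.** *The gap satisfies the following.*

*(a) If $m$ is even, then $\Gamma_m(n,k)\asymp n^{m/4}$.*

*(b) If $m\ge5$ is odd, then $\Gamma_m(n,k)\asymp n^{(m-1)/4}k^{1/4}\sqrt L$.*

*(c) If $m=3$, then*
$$\sqrt n\,\big(k^{1/4}+\sqrt{\log n}\big)\lesssim\Gamma_3(n,k)\lesssim\min\big\{n^{3/4},\sqrt{nkL}\big\}.\tag{2}$$
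*Moreover, there are absolute constants $c,C>0$ such that, for $k\ge2$ and $\ell=\log(2\log n/\log k)$,*
$$\sqrt n\;k^{1/2-C/\ell}\lesssim\Gamma_3(n,k)\lesssim L^2\sqrt n\;k^{1/2-c/\ell}.\tag{3}$$

The bounds in (2) match when $k$ is bounded and when $k\asymp n$. By (3), the formula in (b) fails for $m=3$ by a power of $n$ when $k$ is a sufficiently small fixed power of $n$.

**Corollary 4.** *For every $m\ge2$, one has $\max_k\Gamma_m(n,k)\asymp n^{m/4}$. Further, for every $k$,*
$$\Gamma_m^+(n,k)\asymp\Gamma_m(n,1)\asymp\begin{cases}n^{m/4}&m\text{ even},\\ n^{(m-1)/4}\sqrt{\log n}&m\text{ odd}.\end{cases}$$

We prove the upper bounds of Theorem 3 in Section 4. The lower bounds and the corollary are proved in Section 5.

## 3. Relation with Existing Bounds

This section describes the closest results known to us, and the sources of the ideas that we use.

**Norms of non-negative tensors.** Cao et al. (2022) showed that the Frobenius norm of a non-negative tensor is at most $n^{m/4}$ times its operator norm, and that this order is sharp. Their proof uses only the largest entry and the sum of the entries. The same argument gives $\Gamma_m(n,k)\lesssim\sqrt k\,n^{m/4}$, which is the best general bound we can extract from the literature. Lemma 7 refines this argument to remove the factor $\sqrt k$. The further improvement for odd orders needs a different method.

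**Discrete norms.** The operator norm of a matrix is attained on normalized indicator vectors up to a logarithmic factor (Bollobás & Nikiforov, 2004; Lev, 2015). In those results, the two modes may use different sets. Associativity uses the same set in every mode, and the star graph is the familiar example of the resulting polynomial loss.

**Graph partitioning.** For $m=2$, the objective is that of dense graph partition (Darlay et al., 2012; Bazgan et al., 2021), with a prescribed number of parts. The relaxation is then a sum of eigenvalues, and extremal bounds for such sums are known (Nikiforov, 2011). Higher-order Cheeger inequalities (Lee et al., 2014) concern cuts normalized by volume. The later formulation of Ghoshdastidar & Dukkipati (2017) also normalizes by volume, and is not the one studied here.

**Non-negative tensor factorization.** Ghoshdastidar & Dukkipati (2015) observed that the formulation of Shashua et al. (2006) amounts to maximizing (1) over non-negative orthonormal matrices. Corollary 4 quantifies the worst-case benefit of this constraint, which appears only for odd $m$.

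**Borrowed techniques.** Reallocation against item prices is a standard device in combinatorial auctions (Dobzinski et al., 2010). Our count of large eigenvalues adapts the random walk method of Arora et al. (2015). The construction in Section 5.3 is based on the noisy linearity test (Håstad, 2001). Hadamard codes and hypercontractivity were combined in integrality gap constructions by Khot & Vishnoi (2015).

## 4. A Rounding Algorithm

Here, we are given a matrix $Z$ with $Z^TZ=I$, which need not be optimal. We convert it into $k$ clusters.

### 4.1. The Proposed Method

The method, listed in Algorithm 1, maintains a packing $\mathcal V_1,\dots,\mathcal V_k$. In each round, we rescale the weights so that **the current packing has value $k$**. The *price* of $v\in\mathcal V_j$ is
$$d_v=|\mathcal V_j|^{-m/2}\sum_{e:\,v\in e\subseteq\mathcal V_j}w_e,$$
and uncovered vertices have price zero. We write $d(S)=\sum_{v\in S}d_v$, and similarly for other functions on vertices.

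For $p\in[0,1]^n$, let $S_p$ contain each vertex $v$ independently with probability $p_v$, and define
$$\Delta(p)=\mathsf E\big[\mathrm{Assoc}(S_p)-|S_p|^{m/2}\,(2+d(S_p))\big].$$
The algorithm evaluates $\Delta$ on a list of *test vectors*. To describe them, put
$$\eta_v=d_v+\sum_jZ_{vj}^2+\frac kn,\qquad\bar\eta_v=\min\{1,\eta_v\},\qquad\sigma_j(v)=\frac{Z_{vj}^2}{\bar\eta_v}.$$
One may view $\sigma_j(v)$ as the share of vertex $v$ held by column $j$. The prices sum to $mk$ and the rows of $Z$ have norm at most one, so
$$\sum_v\eta_v=(m+2)k,\qquad\sum_j\sigma_j(v)\le1.\tag{4}$$

Let $\Theta=\{1,\frac12,\frac14,\dots\}\cap[k/n,1]$, so that $|\Theta|\lesssim L$. For $\theta\in\Theta$, define
$$U_\theta=\{v:\theta/2<\eta_v\le\theta\},\qquad U_\theta^+=\{v:\eta_v>\theta/2\},\qquad\mu_{j\theta}=\max\Big\{\theta,\sum_{v\in U_\theta}Z_{vj}^2\Big\}.$$
The test vectors are the following.

1. The indicator vectors of $\mathcal V$ and of every edge.
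2. For each $\theta\in\Theta$, the vector equal to $1$ on $U_\theta^+$ and to $|U_\theta^+|/n$ elsewhere.
3. For each $j\le k$, each $\theta\in\Theta$ and each $M\in\{1,2,4,\dots\}$ with $M\le k$, the vector
$$p_v=MZ_{vj}^2\,\mathbf 1_{\{\sigma_j(v)\le1/M\}}\times\begin{cases}1&\text{if }\eta_v>\theta,\\ 1/\theta&\text{if }v\in U_\theta,\\ \mu_{j\theta}/\theta&\text{if }\eta_v\le\theta/2.\end{cases}\tag{5}$$

Each non-zero entry in (5) is at most $M\sigma_j(v)\le1$, so these vectors lie in $[0,1]^n$.

---

**Algorithm 1** Rounding by Vertex Prices

**input** Affinity tensor $\mathbf W$; matrix $Z\in\mathbb R^{n\times k}$ with $Z^TZ=I$.

1. Let $\mathcal V_1$ be a heaviest edge, and let the other clusters be empty.
2. Rescale the weights, and compute the prices and test vectors.
3. If some test vector has $\Delta(p)>0$, round its coordinates one at a time without decreasing $\Delta$, obtaining a set $S$. Replace a least valuable cluster by $S$, remove $S$ from the other clusters, and return to Step 2.

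**output** The final packing, converted into non-empty sets as in Section 2.1.

---

### 4.2. Guarantee for Algorithm 1

**Theorem 5.** *Algorithm 1 stops after $O(k\log n)$ rounds, each using polynomially many arithmetic operations and square roots. Its output has value $\gtrsim\mathrm{Tr}(Z)/g$, where one may take*
$$g=n^{m/4}\ \text{ for any }m,\qquad g=n^{(m-1)/4}k^{1/4}\sqrt L\ \text{ for odd }m\ge5,\qquad g=\sqrt{nkL}\ \text{ for }m=3.$$

This gives all upper bounds of Theorem 3 except the one in (3). The lower bounds show that, for $m\ne3$, no rounding procedure has a better worst-case guarantee relative to $\mathrm{Tr}(Z)$, up to constants.

### 4.3. Proof of Theorem 5

The proof rests on four lemmas, which are proved in the supplementary material below. The first describes what is known when the algorithm stops.

**Lemma 6.** *The function $\Delta$ can be evaluated in polynomial time. If $\Delta(p)>0$, then Step 3 multiplies the value by at least $1+1/k$. If $\Delta(p)\le0$, then*
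$$\sum_ew_e\prod_{v\in e}p_v\lesssim(1+\|p\|_1)^{m/2}\,(1+\langle\eta,p\rangle).\tag{6}$$

In the original scale, the initial value is $m^{-m/2}\max_ew_e$, and no value exceeds $n^m\max_ew_e$. This bounds the number of rounds. From now on, we consider the final packing. It has value $k$, and (6) holds for every test vector. We must show that $\mathrm{Tr}(Z)\lesssim kg$.

**Lemma 7.** *For every family $\mathcal F$ of edges, $\sum_{e\in\mathcal F}w_e|T_e|\lesssim\sqrt{k\,w(\mathcal F)}$.*

By (6) for the indicator of $\mathcal V$, the total weight is $\lesssim kn^{m/2}$. Lemma 7 then gives $\mathrm{Tr}(Z)\lesssim kn^{m/4}$, which is the first claim.

Now let $m=2r+1$. Order the vertices by non-increasing $\eta_v$, breaking ties arbitrarily, and list each edge as $(v_1,\dots,v_m)$ in this order. We classify edges by their middle vertex. Let $\mathcal E_\theta$ contain the edges with $v_{r+1}\in U_\theta$. Let $\mathcal E_*$ contain the remaining edges, for which $\eta_{v_{r+1}}>1$.

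**Lemma 8.** *One has $w(\mathcal E_*)\lesssim n^rk^{3/2}$ and $\sum_{\theta\in\Theta}\sqrt\theta\,w(\mathcal E_\theta)\lesssim n^rk^{3/2}\sqrt L$.*

Lemmas 7 and 8 give
$$\sum_{e\in\mathcal E_*}w_e|T_e|\lesssim k\cdot n^{r/2}k^{1/4}.\tag{7}$$

For the other edges, we must account for several columns contributing to the same edge. Let $M_j(e)$ be the largest power of two $M\le k$ such that $\sigma_j(v)\le1/M$ for all $v\in e$. Maximality gives $1/M_j(e)\le2/k+2\sum_{v\in e}\sigma_j(v)$. Hence, by (4),
$$\sum_j\frac1{M_j(e)}\le2m+2.\tag{8}$$
Put $\gamma_j=1+\sum_v\eta_vZ_{vj}^2$, and note that $\sum_j\gamma_j\lesssim k$.

**Lemma 9.** *For all $j$, $\theta$ and $M$,*
$$\sum_{e\in\mathcal E_\theta:\,M_j(e)=M}w_e\prod_{v\in e}Z_{vj}^2\lesssim\gamma_j\,M^{1/2-r}\sqrt{\theta\mu_{j\theta}}.$$

For $1\le D\le k$, define
$$A_e(D)=\sum_{j:\,M_j(e)\le D}\ \prod_{v\in e}|Z_{vj}|,\qquad\Sigma_D=\sum_{M\le D}M^{3/2-r},$$
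where $M$ runs over powers of two. By (8) and the Cauchy–Schwarz inequality,
$$A_e(D)^2\lesssim\sum_{j:\,M_j(e)\le D}M_j(e)\prod_{v\in e}Z_{vj}^2.$$
Since $\sum_\theta\mu_{j\theta}\le3$, we have $\sum_\theta\sqrt{\mu_{j\theta}}\lesssim\sqrt L$. Lemma 9 therefore yields
$$\sum_\theta\theta^{-1/2}\sum_{e\in\mathcal E_\theta}w_eA_e(D)^2\lesssim k\sqrt L\,\Sigma_D.$$
A second application of Cauchy–Schwarz, together with Lemma 8, gives
$$\sum_\theta\sum_{e\in\mathcal E_\theta}w_eA_e(D)\lesssim k\cdot n^{r/2}k^{1/4}\sqrt{L\,\Sigma_D}.\tag{9}$$

Take $D=k$, so that $|T_e|\le A_e(D)$. If $r\ge2$, then $\Sigma_D\lesssim1$. If $r=1$, then $\Sigma_D\lesssim\sqrt D$. In both cases, (7) and (9) prove the theorem. ∎

### 4.4. The Case of Order Three

The series $\Sigma_D$ diverges only for $m=3$, which is the source of the exceptional behaviour. To prove the upper bound in (3), we need to exploit cancellation among the columns that hold small shares.

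Let $k\ge2$, let $h$ be the least positive integer with $k^{(3/5)(13/12)^h}\ge n$, and put
$$\rho=k^{-1/(50h)}.$$
Then $h\lesssim\ell$. For a non-negative matrix $B$, let $B(S,S')$ be the sum of its entries over $S\times S'$, and let $|B|$ be the sum of all its entries. The next lemma is also proved in the supplementary material.

**Lemma 10.** *Let $\nu$ be a measure on a finite set $X$, with $k/n\le\nu(x)\le1$ for all $x$ and $\nu(X)\le20k$. Let $B$ be a symmetric non-negative matrix on $X$ such that, for some $b>0$,*
$$B(S,S')\le b\,a^{3/2}\quad\text{whenever }\nu(S),\nu(S')\le a\le1.\tag{10}$$
*If vectors $F_x\in\mathbb R^k$ satisfy $\|F_x\|_2\le1$ and $\sum_x\nu(x)F_xF_x^T\preceq2I$, then*
$$\sum_{x,y}B_{xy}\langle F_x,F_y\rangle\lesssim\rho\,\big(|B|+b\,k^{3/2}\big).$$

Let $m=3$, and take a packing of maximum value, scaled to be $k$. By Lemma 6, $\Delta(p)\le0$ for every $p$. So all estimates of Section 4.3 apply, and
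$$\mathrm{Assoc}(S)\le|S|^{3/2}(2+\eta(S))\qquad\text{for every }S\subseteq\mathcal V.\tag{11}$$
Set $D=\rho^{2/3}k\in[1,k]$. For an edge listed as $e=(v,x,y)$, let
$$T_e'=\sum_{j:\,\sigma_j(v)\le1/D}Z_{vj}Z_{xj}Z_{yj}.$$
Every omitted index has $M_j(e)<D$, and hence $T_e\le T'_e+A_e(D)$. By (7) and (9),
$$\mathrm{Tr}(Z)\le O\big(k\sqrt{nkL}\,\rho^{1/6}\big)+\sum_\theta\sum_{e\in\mathcal E_\theta}w_eT'_e.\tag{12}$$

Fix $\theta\ge\theta'$ in $\Theta$, and consider the edges with $x\in U_\theta$ and $y\in U_{\theta'}$. Let $X$ consist of disjoint copies of $U_\theta$ and $U_{\theta'}$, whose points have measure $\theta$ and $\theta'$, respectively. By (4), $\nu(X)\le20k$. For each vertex $v$, define $B^v$ by
$$B^v_{xy}=B^v_{yx}=\theta'\sqrt\theta\,w_e$$
for these edges $e=(v,x,y)$, with all other entries zero. We need two facts.

First, (10) holds for $B^v$ with $b\lesssim1+\eta_v$. It suffices to consider non-empty $S\subseteq U_\theta$ and $S'\subseteq U_{\theta'}$ of measure at most $a\le1$. Put $t=\lfloor a/\theta\rfloor\ge1$, and split $S'$ into $O(\theta/\theta')$ pieces of size at most $t$. The union of $\{v\}$, $S$ and one piece has at most $3t$ vertices, and its $\eta$-sum is at most $\eta_v+2$. So (11) gives
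$$B^v(S,S')\lesssim\theta'\sqrt\theta\cdot\frac\theta{\theta'}\Big(\frac a\theta\Big)^{3/2}(1+\eta_v)=a^{3/2}(1+\eta_v).$$

Second, $\sum_v|B^v|\lesssim k^{5/2}$. Indeed, split $U_{\theta'}$ into $O(\theta/\theta')$ pieces of size $O(k/\theta)$. Each edge under consideration lies in the union of $U_\theta^+$ and one piece. By (4) and (11), such a union has associativity $\lesssim k(k/\theta)^{3/2}$, and the claim follows.

Let $\Lambda_v$ be the diagonal matrix with entries $\sqrt{D/\bar\eta_v}\,Z_{vj}\mathbf 1_{\{\sigma_j(v)\le1/D\}}\in[-1,1]$. Viewing the rows $Z_x$ of $Z$ as vectors, put $F_x=\Lambda_vZ_x/\sqrt\theta$ on the first copy, and $F_y=Z_y/\sqrt{\theta'}$ on the second. These vectors satisfy the conditions of Lemma 10, because $\|Z_x\|_2^2\le\eta_x$ and $Z^TZ=I$. Moreover,
$$w_eT_e'=\sqrt{\frac{\bar\eta_v}{D\theta'}}\;B^v_{xy}\langle F_x,F_y\rangle.$$
Use $\langle F_x,F_y\rangle\le1$ when $\eta_v\le\rho$, and Lemma 10 when $\eta_v>\rho$. In either case,
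$$\sqrt{\bar\eta_v}\sum_{x,y}B^v_{xy}\langle F_x,F_y\rangle\lesssim\sqrt\rho\,\big(|B^v|+\eta_vk^{3/2}\big).$$
Now sum over $v$ and over the $O(L^2)$ pairs $(\theta,\theta')$. As $\theta'\ge k/n$, the last term of (12) is
$$\lesssim L^2\sqrt{\frac n{kD}}\,\sqrt\rho\;k^{5/2}=L^2\,k\sqrt{nk}\,\rho^{1/6}.$$
Since $\mathrm{OPT}\gtrsim k$ and $\rho^{1/6}=k^{-1/(300h)}$, the upper bound in (3) follows. ∎

## 5. Extremal Hypergraphs

We now prove the lower bounds. Let $N$ be the largest power of two not exceeding $n/(2m)$. Each hypergraph below has $m$ parts of size at most $N$, and each edge of positive weight contains one vertex $v_i$ from each part $i$. The remaining vertices, of which there are at least $k$, are isolated.

**Lemma 11.** *Let $K\le k$. For $i=1,\dots,m$, let $Y^{(i)}$ be a matrix with $K$ orthonormal columns and with rows indexed by part $i$. Then*
$$\mathrm{REL}\ge m^{-m/2}\sum_ew_e\sum_{j=1}^K\prod_{i=1}^mY^{(i)}_{v_ij}.$$

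*Proof.* Stack the matrices $Y^{(i)}/\sqrt m$, and append $k-K$ indicator vectors of isolated vertices. ∎

### 5.1. Even Orders

Let $m=2r$. Take the complete $m$-partite hypergraph with unit weights, with $r$ parts of size one and $r$ parts of size $N$. Constant vectors in Lemma 11 give $\mathrm{REL}\gtrsim N^{r/2}$. At most one cluster can contain an edge, and $\mathrm{Assoc}(S)\le|S|^r$. So $\mathrm{OPT}\le1$, which proves Theorem 3(a).

### 5.2. Odd Orders

Let $m=2r+1\ge5$. Let $K=q^2$ be the largest power of four not exceeding $\min\{k,N\}$, so that $K\asymp k$. Consider the $K$ points and the $K$ non-vertical lines of the plane $\mathbb F_q^2$. For $q=1$, take one point on one line. Each line has $q$ points, and two distinct lines share at most one point.

The singular values $s_i$ of the point–line incidence matrix $B$ satisfy $\sum s_i^2=q^3$ and $\sum s_i^4=\|B^TB\|_F^2\le2q^4$. By Hölder's inequality, the orthogonal polar factor $Y$ of $B$ satisfies
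$$\mathrm{Trace}(Y^TB)=\sum_is_i\ge q^{5/2}/\sqrt2.$$
Assign to each line $j$ a distinct column of the Sylvester–Hadamard matrix of order $N$, starting with the constant column. Let $H_j$ be a set of $N/2$ coordinates on which this column equals $+1$.

The hypergraph has $r-1$ *line parts*, each a copy of the set of lines, and one *point part*. It also has a *private part*, consisting of pairs $(j,i)$ with $j$ a line and $1\le i\le N/K$, and $r$ *Hadamard parts* of size $N$. An edge associated with line $j$ consists of:

- the copy of $j$ in each line part;
- any point on $j$;
- any private vertex $(j,i)$;
- any element of $H_j$ from each Hadamard part.

The weight of this edge is $i^{-1/2}$.

Put $\lambda=\sum_{i\le N/K}1/i\asymp L$. In Lemma 11, use the identity on the line parts, $Y$ on the point part, and the normalized Hadamard columns on the Hadamard parts. On the private part, let column $j$ have entry $(i\lambda)^{-1/2}$ at $(j,i)$ and zero elsewhere. This gives
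$$\mathrm{REL}\gtrsim q^{5/2}\sqrt\lambda\,N^{r/2}.$$

To bound $\mathrm{OPT}$, consider a set $S$ of $t$ vertices. Suppose it contains a set $J$ of $a$ lines from the first line part, and $b$ points. Let $\delta_j$ be the number of these points on line $j$, and let $t_j$ be the number of vertices $(j,i)$ in $S$. Two points lie on at most one line, so
$$\sum_{j\in J}\delta_j^2=\sum_{j\in J}\delta_j(\delta_j-1)+\sum_{j\in J}\delta_j\le b^2+ab\le(a+b)^2.\tag{13}$$
As $\sum_jt_j\le t$, the Cauchy–Schwarz inequality gives
$$\mathrm{Assoc}(S)\le t^r\sum_{j\in J}2\delta_j\sqrt{t_j}\le2t^{r+1/2}(a+b).$$
Thus $f(S)\le2(a+b)$, and summing over disjoint sets gives $\mathrm{OPT}\le4q^2$. The ratio is $\gtrsim K^{1/4}\sqrt\lambda\,N^{r/2}$, which proves Theorem 3(b).

For $m=3$, two variants give the lower bound in (2).

- Use one line part, the point part and one Hadamard part, with unit weights. Then $\mathrm{REL}\gtrsim q^{5/2}\sqrt N$. By (13), $\mathrm{Assoc}(S)\le t\sum_{j\in J}\delta_j\le t^{3/2}(a+b)$, so $\mathrm{OPT}\le2q^2$.
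- Take $q=1$, and use one line part, the private part and one Hadamard part, with weights $i^{-1/2}$. Then $\mathrm{REL}\gtrsim\sqrt{N\log N}$. Only one cluster can contain an edge, and $\mathrm{Assoc}(S)\le2t^{3/2}$, so $\mathrm{OPT}\le2$.

### 5.3. A Larger Gap for Order Three

Let $m=3$, $k\ge2$ and $\beta=\log N/\log k$. If $\beta<4$, then $\ell$ is bounded, and the lower bound in (3) follows from (2) for large $C$. So assume $\beta\ge4$, and put $a=\lfloor\log_2\beta\rfloor\gtrsim\ell$. Write
$$\lfloor\log_2k\rfloor=a_1+\dots+a_s,\qquad1\le a_i\le a,\qquad s\le1+(\log_2k)/a,$$
with integers $a_i$. Let $K=\prod_i2^{a_i}\in(k/2,k]$.

Let $X=\{\pm1\}^{\log_2N}$, and reserve disjoint blocks of $2^{a_1},\dots,2^{a_s}$ coordinates. This is possible since $\sum_i2^{a_i}\le\beta\log_2k=\log_2N$. Let $\mathcal H\subseteq X$ consist of the $K$ vectors whose $i$-th block is a row of the Sylvester–Hadamard matrix of order $2^{a_i}$, and whose other coordinates are $+1$. The three parts are $\mathcal H$, $X$ and $X$, and the weights are
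$$w_{(u,x,y)}=\prod_l\big(1+u_lx_ly_l/3\big).$$

For each choice $j$ of one coordinate per block, let $\chi_j$ be the product of these $s$ coordinates. The $K$ functions $\chi_j$ are orthogonal on both $X$ and $\mathcal H$, and
$$\sum_{x,y}w_{(u,x,y)}\chi_j(x)\chi_j(y)=3^{-s}N^2\chi_j(u).$$
After normalizing them, Lemma 11 gives $\mathrm{REL}\gtrsim3^{-s}K^{3/2}N$.

The two-function hypercontractive inequality (Bonami, 1970; O'Donnell, 2014), with correlation $1/3$ and exponents $4/3$, gives for all $A,A'\subseteq X$
$$\frac1{N^2}\sum_{x\in A,\,y\in A'}\ \prod_l(1+x_ly_l/3)\le\Big(\frac{|A|}N\Big)^{3/4}\Big(\frac{|A'|}N\Big)^{3/4}.$$
Coordinatewise multiplication by $u$ is a bijection of $X$. So, applying this for each $u$ yields $f(S)\le|S\cap\mathcal H|\sqrt N$, where $\mathcal H$ denotes the first part. Hence $\mathrm{OPT}\le K\sqrt N$, and
$$\Gamma_3(n,k)\gtrsim3^{-s}\sqrt{KN}\gtrsim\sqrt n\;k^{1/2-(\log_23)/a}.$$
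This completes the proof of Theorem 3. ∎

### 5.4. Proof of Corollary 4

The first claim follows from Theorem 5 and the lower bounds at $k=\lfloor n/2\rfloor$.

Non-negative orthonormal columns have disjoint supports. For each column, apply the case $k=1$ to the edges inside its support. The resulting set may be taken inside that support, since removing isolated vertices does not decrease $f$. Summing over the columns gives $\Gamma_m^+(n,k)\le\Gamma_m(n,1)$.

Conversely, the constructions of Section 5.1, and of Section 5.2 with $q=1$, use only non-negative vectors. They have $\mathrm{OPT}\le4$ for every $k$, and so give the matching lower bounds. ∎

## 6. Concluding Remarks

This paper determines how far the tensor trace relaxation can be from the normalized associativity objective, and gives a rounding algorithm with an optimal guarantee for every $m\ne3$. The bounds concern the worst case, and are compatible with consistency under planted models. They show that a large tensor trace alone is weak evidence of a good partition, even under a non-negativity constraint.

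For $m=3$, we have not determined the exact exponent when $k=n^\kappa$ with $0<\kappa<1$. Theorem 3 places it at $(1+\kappa)/2-\Theta\big(\kappa/\log(2/\kappa)\big)$, but the constants in (3) do not match.

## Supplementary Material

### Proof of Lemma 6

We have
$$\Delta(p)=\sum_ew_e\prod_{v\in e}p_v-2\,\mathsf E|S_p|^{m/2}-\sum_vd_vp_v\,\mathsf E\big(1+|S_p\setminus\{v\}|\big)^{m/2}.\tag{14}$$
The distributions of these cardinalities can be computed by convolution, so $\Delta$ can be evaluated in polynomial time.

The function $\Delta$ is affine in each coordinate. So if $\Delta(p)>0$, Step 3 finds a set with $\Delta(\mathbf 1_S)>0$, that is, $f(S)>2+d(S)$. Discarding a least valuable cluster loses at most $1$. Every other cluster satisfies
$$f(\mathcal V_j\setminus S)\ge|\mathcal V_j|^{-m/2}\mathrm{Assoc}(\mathcal V_j\setminus S)\ge f(\mathcal V_j)-d(S\cap\mathcal V_j).$$
Hence the value increases from $k$ to more than $k+1$.

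For the last claim, expand $|S_p|^m$ as a sum over $m$-tuples of vertices. Each index is either new or repeats an earlier one, so $\mathsf E|S_p|^m\le(m+\|p\|_1)^m$. By Jensen's inequality, all expectations in (14) are $\lesssim(1+\|p\|_1)^{m/2}$. Since $d_v\le\eta_v$, the condition $\Delta(p)\le0$ implies (6). ∎

### Proof of Lemma 7

Inequality (6) for the indicator of an edge gives $w_e\lesssim1+\eta(e)$. Let $z_j$ be the columns of $Z$. By orthonormality,
$$\sum_eT_e^2\le\Big\|\sum_jz_j^{\otimes m}\Big\|_F^2=k,\qquad\sum_{e\ni v}T_e^2\le\Big\|\sum_jZ_{vj}\,z_j^{\otimes(m-1)}\Big\|_F^2=\sum_jZ_{vj}^2\le1.$$
Therefore $\sum_ew_eT_e^2\lesssim k+\sum_v\eta_v\lesssim k$. The claim follows by Cauchy–Schwarz. ∎

### Proof of Lemma 8

Put $t_\theta=|U_\theta^+|$, and let $p$ be the second type of test vector. Then $\|p\|_1\le2t_\theta$ and $\langle\eta,p\rangle\lesssim k$. An edge with at least $r+1$ vertices in $U^+_\theta$ has $\prod_{v\in e}p_v\ge(t_\theta/n)^r$. By (6), the total weight of such edges is $\lesssim kn^r\sqrt{t_\theta}$. This also holds if $t_\theta=0$, since there are then no such edges.

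These edges include $\mathcal E_\theta$, and for $\theta=1$ they include $\mathcal E_*$. Finally,
$$\sum_\theta\theta t_\theta=\sum_v\ \sum_{\theta\in\Theta:\,\theta<2\eta_v}\theta\le4\sum_v\eta_v\lesssim k.$$
So $t_1\lesssim k$ and $\sum_\theta\sqrt{\theta t_\theta}\lesssim\sqrt{kL}$, which proves both claims. ∎

### Proof of Lemma 9

Let $p$ be the vector (5), and write $\mu=\mu_{j\theta}$. The three multipliers in (5) satisfy $1\le\mu/\theta\le1/\theta$. Column $j$ has unit norm, and its squared norm on $U_\theta$ is at most $\mu$. Hence
$$1+\|p\|_1\le4M\mu/\theta,\qquad\langle\eta,p\rangle\le M\sum_{v:\,\eta_v>\theta}\eta_vZ_{vj}^2+M\le M\gamma_j.$$

Let $e\in\mathcal E_\theta$ have $M_j(e)=M$. Then the indicator in (5) equals one on $e$. The first $r$ vertices of $e$ have multiplier at least $1$, the middle vertex has multiplier $1/\theta$, and the last $r$ have multiplier at least $\mu/\theta$. So
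$$\prod_{v\in e}p_v\ge M^{2r+1}\,\theta^{-1}(\mu/\theta)^r\prod_{v\in e}Z_{vj}^2.$$
By (6), the sum in the lemma is at most a constant times
$$\frac{(M\mu/\theta)^{r+1/2}\,M\gamma_j}{M^{2r+1}\,\theta^{-1}(\mu/\theta)^r}=\gamma_jM^{1/2-r}\sqrt{\theta\mu}.\qquad∎$$

### Proof of Lemma 10

Dividing $B$ by $\max\{b,|B|k^{-3/2}\}$, we may assume that $b=1$ and $|B|\le k^{3/2}$. Let $F$ be the matrix with rows $F_x$. We must show that $\mathrm{Trace}(F^TBF)\lesssim\rho k^{3/2}$.

The trace is at most $|B|$, which suffices if $\rho\gtrsim1$. So we may assume that $k$ exceeds a large absolute constant and that $h\le\log k$.

Any set $S$ can be split into at most $2\nu(S)+1$ pieces of measure at most one, by merging pieces until at most one has measure $\le1/2$. Hence (10) implies, for all $S,S'$,
$$B(S,S')\le(2\nu(S)+1)(2\nu(S')+1).\tag{15}$$

**Step 1: the norm of $F^TBF$.** Let $\xi$ be a unit vector, and put $S_t=\{x:|\langle F_x,\xi\rangle|>t\}$. Then $\nu(S_t)\le2/t^2$. By (15),
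$$|\xi^TF^TBF\xi|\le\int_0^1\!\!\int_0^1B(S_s,S_t)\,ds\,dt\le\int_0^1\!\!\int_0^1\min\{k^{3/2},25(st)^{-2}\}\,ds\,dt.$$
Using $\min\{A,A'\}\le A^{5/9}A'^{\,4/9}$, we obtain
$$\|F^TBF\|_{op}\lesssim k^{5/6}.\tag{16}$$

**Step 2: a random walk.** Define
$$\pi(x)=k^{-3/2}\sum_yB_{xy}+\frac{\nu(x)}k,\qquad P_{xy}=\frac{k^{-3/2}B_{xy}}{\pi(x)}.$$
Then $\pi(x)\ge1/n$ and $\pi(X)\le21$. The matrix $P$ has row sums at most one, is self-adjoint on $L^2(\pi)$, and satisfies $\pi P\le\pi$. We claim that for every $S$, and every $S'$ with $\pi(S')\le s\le k^{-3/5}$,
$$k^{-3/2}B(S,S')\le9s^{7/6}+9k^{-1/10}\pi(S).\tag{17}$$

If $\pi(S)\le k^{-3/5}$, put $t=\max\{s,\pi(S)\}$. Both sets have $\nu$-measure at most $kt$. By (10) or (15), the left side is at most $\max\{t^{3/2},9\sqrt k\,t^2\}\le9t^{7/6}$, which implies (17). If $\pi(S)>k^{-3/5}$, then (15) gives $B(S,S')\le3k\pi(S)\cdot3k^{2/5}$, which also implies (17).

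For $0\le i\le h$, put $s_i=k^{-(3/5)(13/12)^{h-i}}$. Thus $s_0\le1/n$, $s_i=s_{i+1}^{13/12}$ and $s_h=k^{-3/5}$. Start with the unit mass $\alpha_0$ at a point $x$. Obtain $\alpha_{i+1}$ from $\alpha_iP$ by deleting all mass on
$$S'=\{y:(\alpha_iP)(y)>\pi(y)/s_{i+1}\}.$$
Each $\alpha_i$ has total mass at most one and satisfies $\alpha_i\le\pi/s_i$. Also $\pi(S')\le s_{i+1}$. Integrating (17) over the level sets of the $[0,1]$-valued function $s_i\alpha_i/\pi$, we find that the deleted mass is
$$(\alpha_iP)(S')\le9s_{i+1}^{7/6}/s_i+9k^{-1/10}\le18k^{-1/20}.$$

**Step 3: counting large eigenvalues.** Let row $x$ of the matrix $Q$ be the measure $\alpha_h$ started at $x$, and put $E=P^h-Q$. Since $Q_{xy}\le k^{3/5}\pi(y)$, the Hilbert–Schmidt norm on $L^2(\pi)$ satisfies
$$\|Q\|_{HS}^2=\sum_{x,y}\frac{\pi(x)Q_{xy}^2}{\pi(y)}\le21k^{3/5}.$$
The matrix $E$ is non-negative, has row sums at most $18hk^{-1/20}$, and satisfies $\pi E\le\pi$. By Cauchy–Schwarz in each row, its operator norm on $L^2(\pi)$ is at most
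$$\sqrt{18hk^{-1/20}}\le\tfrac12k^{-1/50}=\tfrac12\rho^h.$$
So each unit eigenfunction $\phi$ of $P$ with eigenvalue above $\rho$ has $\|Q\phi\|\ge\frac12k^{-1/50}$. The number $R$ of such eigenvalues, counted with multiplicity, is therefore at most $84k^{16/25}$.

**Step 4: conclusion.** Let $\Xi\subseteq\mathbb R^k$ consist of the vectors $\xi$ for which $F\xi$ is orthogonal in $L^2(\pi)$ to these eigenfunctions. Its codimension is at most $R$, and for $\xi\in\Xi$,
$$\xi^TF^TBF\xi=k^{3/2}\langle F\xi,PF\xi\rangle_\pi\le\rho k^{3/2}\sum_x\pi(x)\langle F_x,\xi\rangle^2.$$
Sum this over an orthonormal basis of $\Xi$, and use (16) on its orthogonal complement. This gives
$$\mathrm{Trace}(F^TBF)\le21\rho k^{3/2}+O\big(k^{16/25+5/6}\big).$$
Since $\frac{16}{25}+\frac56<\frac32-\frac1{50}$ and $\rho\ge k^{-1/50}$, the right side is $\lesssim\rho k^{3/2}$. ∎
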